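\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\rG}{\mathrm{G}}
\newcommand{\rT}{\mathrm{T}}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Gaussian Noise Is the Worst Memoryless Noise to Second Order in One-Hop Networks with Common Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study coding against i.i.d.\ additive noise of which only a bound on the second moment is known. The terminals share randomness, and one code must work for all such noise laws. We show that every code for a one-hop Gaussian network with fixed gains and per-codeword power constraints can be converted into a code of this kind with the same blocklength $n$. For single-antenna receivers, each message loses $O(\log(n/\delta))$ nats and the error probability of each receiver grows by at most $\delta$. For multiple antennas or joint error criteria, with noise independent across antennas, the losses are $o(\sqrt n)$ and $o(1)$. Hence the minimax second-order region of every such network equals its Gaussian second-order region, whether or not the latter is known. For the multiple access channel (MAC) and the random access channel (RAC), the fourth-moment penalty and the sixth-moment assumption of earlier bounds disappear. For the point-to-point channel with fixed error probability $\eps$, we determine the minimax logarithmic code size up to $O(1)$. It agrees with the Gaussian expansion through the term $\frac12\log n$. The agreement ends there: for small $\eps$ and large $n$, the gap is of order exactly $\log(1/\eps)$.
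\end{abstract}

\section{Introduction}
Wireless systems are designed for Gaussian noise, although the actual disturbance is often impulsive and is known only through its power. For long codes this practice is safe. Lapidoth~\cite{lapidoth} showed that Gaussian codebooks with nearest neighbor decoding achieve the Gaussian capacity region of the point-to-point (P2P) channel and of the MAC under any ergodic noise of the same power. Shomorony and Avestimehr~\cite{shomorony} showed that Gaussian noise gives the smallest capacity region in every wireless network, including networks with relays. Their construction interleaves many codewords, so it does not preserve the blocklength.

Low-latency communication calls for finer results, and for Gaussian noise many are available. The P2P expansion is known through the third-order term~\cite{ppv,tt}, and so is the leading dependence of the next term on the error probability~\cite{skew}. Refined achievability bounds for the MAC and the RAC appear in~\cite{ml,yke}. Tan recently determined the second-order regions of the two-user MAC at its corner points~\cite{tanmac} and of the scalar broadcast channel~\cite{tanbc}.

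For non-Gaussian noise the known guarantees are weaker. Scarlett, Tan and Durisi~\cite{std} showed that spherical codebooks with nearest neighbor decoding have dispersion
\begin{align}
\frac{(\xi-1)P^2+4P}{4(1+P)^2},\qquad \xi=\E[Z^4],\label{eq:nn}
\end{align}
where $P$ is the power, $\E[Z^2]=1$ and $\E[Z^6]<\infty$. Wang, Bai, Wu and Zhou~\cite{wang}, whose paper is our starting point, obtained the corresponding achievability bounds for the MAC and the RAC. Their dispersions also grow linearly in $\xi$. Since $\xi$ is unbounded at fixed noise power, these results give no second-order guarantee to a designer who knows only that power.

We ask whether this penalty is caused by the noise or by the decoder. The difficulty is uniformity. At each blocklength the code must withstand every law of the given power, including laws that are nearly Gaussian except for rare large values.

\subsection{Main Contributions}
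We show that the penalty is caused by the decoder. Throughout, the noise is i.i.d.\ in time and the terminals share randomness, as in the ensemble error criterion of~\cite{lapidoth,std,wang}.

Our main result is a reduction that applies to arbitrary codes in one-hop networks. A code for Gaussian noise is converted into a code for all noise laws of no greater power. The loss is logarithmic when each receiver has one antenna and its own error constraint (Theorem~\ref{th:single}). It is $o(\sqrt n)$ for multiple antennas and joint constraints, when the noises are independent across antennas (Theorem~\ref{th:joint}). Thus the worst-case noise theorem holds to second order in these networks, and Gaussian second-order theorems become minimax theorems. For the P2P channel, we show that the loss is bounded in $n$ (Theorem~\ref{th:p2p}). We also show that for small $\eps$ a loss of order $\log(1/\eps)$ is unavoidable (Theorem~\ref{th:sharp}).

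The proofs rest on one observation. A noise law can change the fluctuation of its energy only by being non-Gaussian, and a slightly nonlinear receiver gains more from that than the fluctuation costs. Two soft limiters suffice for all laws.

Several ingredients have precedents. Soft truncation tuned to the confidence level is due to Catoni~\cite{catoni} in mean estimation. The first-order gain from processing the output before nearest neighbor decoding is studied in~\cite{gnnd}. Unitary mixing is used in~\cite{shomorony}, and rotation-invariant random codes are standard against jamming~\cite{hughes}. Pruning a list with shared randomness goes back at least to~\cite{langberg}. We also use the representation of spherical codewords in~\cite{ml}, quantile coupling as in~\cite{kmt}, and a treatment of nonlinear remainders in the spirit of~\cite{chenshao}. Lemma~\ref{le:snap} is a list analogue of Wasserstein continuity~\cite{pw}.

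\subsection{Organization for the Rest of the Paper}
Section~\ref{sec:model} gives the models and Section~\ref{sec:results} the results. Section~\ref{sec:angle} proves the central estimate. Sections~\ref{sec:net} and~\ref{sec:p2p} prove the network and P2P theorems, and Section~\ref{sec:end} lists open questions.

\section{Problem Formulation}\label{sec:model}
\subsection*{Notation}
Logarithms are natural, $[n]=\{1,\dots,n\}$, $a_+=\max\{a,0\}$, and $\mathbf 1$ is the all-one vector. The standard Gaussian density and tail are $\phi$ and $Q$. The angle between two vectors is $\angle(x,y)$. The class of noise laws is
\begin{align}
\cP:=\{P_Z:\ \E[Z^2]\le1\}.
\end{align}
No density, zero mean or higher moment is assumed.

\subsection{One-Hop Networks}
There are $K$ transmit antennas and $J$ receive antennas, grouped into transmitters and receivers. With fixed real gains $h_{jk}$, antenna $j$ observes
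\begin{align}
Y_j=\sum_{k\in[K]}h_{jk}X_k+Z_j\in\R^n .
\end{align}
The vectors $Z_1,\dots,Z_J$ are independent. Each has i.i.d.\ entries with its own law in $\cP$. There are $B$ independent uniform messages $W_b\in[M_b]$. Each transmitter knows a prescribed subset of them, and each receiver demands a prescribed subset. There is no relaying and no feedback. Multiple access, broadcast and interference channels are special cases.

\begin{definition}
An $(n,M_1,\dots,M_B)$-code consists of encoders and decoders that may depend on a shared random variable, which is independent of the messages and the noise. For every message and every value of that variable, the energy of each transmitter is at most $n$ times its power limit.
\end{definition}

The power limits give a constant $P_*\ge1$ such that $\|\sum_kh_{jk}X_k\|^2\le nP_*$ for all $j$. For a set $\cJ$ of receivers, consider the probability that some receiver in $\cJ$ errs, averaged over messages, noise and shared randomness. Its value under $\cN(0,1)$ noise is the \emph{Gaussian error}. Its supremum over all choices of laws in $\cP$ is the \emph{worst-case error}.

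\begin{definition}
Fix rates $R^*=(R_b^*)$ and a level $\eps_{\cJ}\in(0,1]$ for each set $\cJ$, where level one imposes no constraint. The minimax second-order region $\mathcal L(R^*,\boldsymbol\eps)$ is the closure of the set of $(L_1,\dots,L_B)$ for which some sequence of codes satisfies
\begin{align}
\limsup_{n\to\infty}\frac{nR_b^*-\log M_b}{\sqrt n}\le L_b,\qquad b\in[B],
\end{align}
and has worst-case error at most $\eps_{\cJ}+o(1)$ for each $\cJ$. The region $\mathcal L_{\rG}(R^*,\boldsymbol\eps)$ is defined in the same way with the Gaussian error.
\end{definition}

For the P2P channel $Y=X+Z$ with power $P>0$, let $M^*(n,\eps)$ and $M^*_{\rG}(n,\eps)$ be the largest code sizes with worst-case error and Gaussian error at most $\eps$, respectively.

\subsection{RAC with Unknown User Activity}
We use the rateless model of~\cite{yke,wang}. An unknown number $k\in[K]$ of users send independent uniform messages from $[M]$ with one common encoder. The receiver observes the sum of the codewords and the noise. At fixed times $n_1<\dots<n_K$ it may stop the transmission by a feedback bit. The first $n_j$ symbols of each codeword have energy at most $n_jP$. With $k$ active users, an error occurs unless the receiver stops at $n_k$ and outputs the messages up to their order.

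\section{Main Results and Discussions}\label{sec:results}
\subsection{Preliminaries}
Let
\begin{align}
\sC(P):=\frac12\log(1+P),\qquad \sV(P):=\frac{P(P+2)}{2(1+P)^2},\qquad \sV_{\rm cr}(k,P):=\frac{k(k-1)P^2}{2(1+kP)^2}.
\end{align}
For the $K$-user MAC with unit gains and powers $P_k$, put $P_S=\sum_{k\in S}P_k$. The vector $\mathbf C$ and the matrix $\mathbf V$ are indexed by the nonempty sets $S\subseteq[K]$, with
\begin{align}
\mathbf C_S:=\sC(P_S),\qquad
\mathbf V_{S,S'}:=\frac{P_SP_{S'}+2P_{S\cap S'}+P_{S\cap S'}^2-\sum_{k\in S\cap S'}P_k^2}{2(1+P_S)(1+P_{S'})}.
\end{align}
Let $Q_{\rm inv}(\mathbf V,\eps)$ be the set of $z$ such that a $\cN(0,\mathbf V)$ vector is componentwise at most $z$ with probability at least $1-\eps$.

\subsection{One-Hop Networks}
\begin{theorem}\label{th:single}
Suppose that each receiver has one antenna. There is a constant $C$, depending only on $P_*$ and $B$, with the following property. Take any $(n,M_1,\dots,M_B)$-code with Gaussian error $\eps_j$ at receiver $j$, any $\delta\in(0,1/2]$, and any positive integers
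\begin{align}
M_b'\le\big\lceil M_b(\delta/n)^C\big\rceil .
\end{align}
Then there is an $(n,M_1',\dots,M_B')$-code whose worst-case error at receiver $j$ is at most $\eps_j+\delta$, for every $j$.
\end{theorem}

The theorem is non-asymptotic and uses the given encoders and decoders as black boxes. With $\delta=1/n$, the loss is $O(\log n)$ nats. At the price of a weaker remainder, the restrictions on antennas and error criteria can be removed.

\begin{theorem}\label{th:joint}
For every one-hop network there is a sequence $\delta_n\to0$ with the following property. From any $(n,M_1,\dots,M_B)$-code one can construct an $(n,M_1',\dots,M_B')$-code with $\log M_b'\ge\log M_b-\delta_n\sqrt n$. For every set of receivers, the worst-case error of the new code exceeds the Gaussian error of the old code by at most $\delta_n$. Consequently, for all $R^*$ and $\boldsymbol\eps$,
\begin{align}
\mathcal L(R^*,\boldsymbol\eps)=\mathcal L_{\rG}(R^*,\boldsymbol\eps).\label{eq:regions}
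\end{align}
\end{theorem}

Equality~\eqref{eq:regions} holds even where the capacity region is unknown, as for the general interference channel. Where the Gaussian second-order region is known, it gives an exact answer. In particular, the corner regions of the two-user MAC in~\cite[Corollary 5]{tanmac} are the minimax regions. So are the broadcast regions in~\cite[Theorem 1]{tanbc} for independent noises.

\subsection{MAC and RAC}
\begin{corollary}\label{co:mac}
Fix $K$, the powers, and error levels $\eps,\eps_1,\dots,\eps_K\in(0,1)$.

(i) There is a constant $C$ such that, for large $n$, the $K$-user MAC has a code with worst-case error at most $\eps+1/n$ whenever
\begin{align}
\Big(\sum_{k\in S}\log M_k\Big)_S\in n\mathbf C-\sqrt n\,Q_{\rm inv}(\mathbf V,\eps)-C\log n\,\mathbf 1.\label{eq:mac}
\end{align}

(ii) For large $M$, the RAC has a code with $M$ messages whose worst-case error with $k$ active users is at most $\eps_k+1/n_k$, and whose decoding times satisfy
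\begin{align}
k\log M=n_k\sC(kP)-\sqrt{n_k\big(\sV(kP)+\sV_{\rm cr}(k,P)\big)}\,Q^{-1}(\eps_k)+O(\log n_k),\qquad k\in[K].\label{eq:rac}
\end{align}
\end{corollary}

For two users in the MAC, and for the RAC, these are the joint decoding bounds of~\cite{wang} with $\xi$ replaced by $3$. They hold uniformly over $\cP$, including laws with $\xi=\infty$. Our decoders differ from those of~\cite{wang}, so this does not conflict with the tightness of~\eqref{eq:nn} for nearest neighbor decoding.

\subsection{Point-to-Point Channel}
\begin{theorem}\label{th:p2p}
There is a constant $C$, depending only on $P$, such that for all $n\ge1$ and $\eps\in(0,1)$,
\begin{align}
0\le\log M^*_{\rG}(n,\eps)-\log M^*(n,\eps)\le C\log\frac1{\eps(1-\eps)}.\label{eq:gap}
\end{align}
For fixed $\eps$,
\begin{align}
\log M^*(n,\eps)=n\sC(P)-\sqrt{n\sV(P)}\,Q^{-1}(\eps)+\frac12\log n+O(1).
\end{align}
\end{theorem}

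Although $\cP$ is infinite-dimensional, not knowing the law costs no multiple of $\log n$. The next theorem shows that Gaussian noise is nevertheless not exactly the worst.

\begin{theorem}\label{th:sharp}
There is a constant $C$, depending only on $P$, such that for every $\eps\in(0,Q(\sqrt3)]$,
\begin{align}
\liminf_{n\to\infty}\big(\log M^*_{\rG}(n,\eps)-\log M^*(n,\eps)\big)\ge\frac{3P^3}{8(1+P)^2(2+P)}\,Q^{-1}(\eps)^2-C .
\end{align}
\end{theorem}

Since $Q^{-1}(\eps)^2\sim2\log(1/\eps)$, the order in~\eqref{eq:gap} is sharp as $\eps\to0$. The proof uses one noise law for each $(n,\eps)$, so the loss occurs even if both terminals know that law.

\section{Proof of the Angle Bound for the Soft Limiters}\label{sec:angle}
\subsection{Lemmas}
The following comparison is proved in the Appendix by Cram\'er's method.

\begin{lemma}\label{le:cramer}
There is a constant $c_0\ge1$, depending only on $P_*$, with the following property. Let $4\le\sigma_0^2\le4+2P_*$, $n\ge2$, $\ell\ge1$, $\rho\ge1$ and $\lambda=\sqrt{\ell/n}$. Let $V_1,\dots,V_n$ be i.i.d., and let $\Xi_i=\Xi(V_i)$ have mean $m$ and variance $\sigma^2$, with
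\begin{align}
\E\big[|\Xi_1-m|^3e^{2\lambda|\Xi_1-m|}\big]\le\rho .
\end{align}
Split $[n]$ into halves $I_1,I_2$ whose sizes differ by at most one. Let $D_j\ge0$ depend only on $(V_i)_{i\in I_j}$, with $\E[e^{D_j/\rho}]\le2$. Then for $|t|\le\sqrt\ell$,
\begin{align}
\Pr\Big\{\sum_i\Xi_i-D_1-D_2<nm-\sigma_0\sqrt n\,t-c_0n\lambda|\sigma^2-\sigma_0^2|-c_0\rho\ell\Big\}\le Q(t)-\frac{e^{-4\ell}}n .
\end{align}
\end{lemma}

Put $A:=c_0\sqrt{P_*}$. The two soft limiters are
\begin{align}
f_\pm(y):=\tau(y)\mp A\lambda\,\tau(y)^3,\qquad \tau(y):=\frac{y}{(1+\lambda^2y^6)^{1/6}},
\end{align}
and they act on vectors coordinatewise. From now on, $c$ and $C$ are positive constants that may change from line to line. Unless stated otherwise, they depend only on $P_*$. We assume $0<\lambda\le\lambda_0$, where $\lambda_0$ is small in terms of $P_*$.

We have $\tau'=(1-\lambda^2\tau^6)^{7/6}$ and $y^2=\tau^2(1-\lambda^2\tau^6)^{-1/3}$. Therefore $\tau$ is $1$-Lipschitz, and
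\begin{align}
|\tau|\le\lambda^{-1/3},\qquad 0\le1-\tau'\le\tfrac76\lambda^2\tau^6,\qquad y^2\ge\tau^2+\tfrac13\lambda^2\tau^8 .\label{eq:tau}
\end{align}
Let $\omega(x):=\min\{1,\lambda x^3\}$. Differentiation gives
\begin{align}
|f_\pm'-1|\le C\omega(1+|\tau|),\qquad |f_\pm''|\le C\lambda(1+\tau^2).\label{eq:fder}
\end{align}

Fix a law in $\cP$, let $Z$ be one noise symbol, and put
\begin{align}
\bar Z:=\tau(Z),\qquad d:=1-\E[\bar Z^2],\qquad \kappa:=\Var(\bar Z^2)-2,\qquad \mu:=1+\E[\bar Z^8].
\end{align}
The last inequality in~\eqref{eq:tau} shows that heavy tails lose power in the limiter:
\begin{align}
1\ge d\ge\lambda^2(\mu-1)/3 .\label{eq:d}
\end{align}
Let $f=f_+$ if $\kappa\ge0$ and $f=f_-$ otherwise. Thus $f=\tau-\theta\tau^3$ with $|\theta|=A\lambda$ and $\theta\kappa=A\lambda|\kappa|$. This choice is made only in the analysis, since our decoders try both signs.

Fix $P\in[0,P_*]$ and put $v:=1+P$. For real $g,z$, write $\bar z=\tau(z)$ and
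\begin{align}
\chi:=1+|g|+|\bar z|,\qquad R:=\sqrt Pg+\bar z-\tau(\sqrt Pg+z),\qquad \Delta:=f(\sqrt Pg+z)-\sqrt Pg-\bar z .
\end{align}
On the interval between $z$ and $z+\sqrt Pg$ we have $|\tau|\le C\chi$. So~\eqref{eq:tau} and~\eqref{eq:fder} give
\begin{align}
|R|\le C|g|\omega(\chi)^2,\qquad |\Delta|\le C(1+|g|)\omega(\chi),\qquad |\partial_g\Delta|\le C\omega(\chi).\label{eq:Delta}
\end{align}
In expectations, these functions are evaluated at $(G,Z)$, where $G\sim\cN(0,1)$ is independent of $Z$. For fixed $j$ and $0\le l\le8$, independence and H\"older's inequality give $\E[(1+|G|)^j\chi^l]\le C\mu^{l/8}$.

\begin{lemma}[Gain of the limiter]\label{le:gain}
Let $Y=\sqrt PG+Z$ and $\Gamma:=2v\E[f'(Y)]-\E[f(Y)^2]-v$. Then
\begin{align}
\Gamma\ge\tfrac34d+2A\lambda|\kappa|-C\lambda^2 .
\end{align}
\end{lemma}
\begin{proof}
Let $\bar Y=\tau(Y)$. By~\eqref{eq:tau}, $f'(Y)\ge1-3\theta\bar Y^2-C\lambda^2\bar Y^6$. Also $f(Y)^2=\bar Y^2-2\theta\bar Y^4+\theta^2\bar Y^6$. Hence
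\begin{align}
\Gamma\ge v-\E[\bar Y^2]+2\theta\big(\E[\bar Y^4]-3v\E[\bar Y^2]\big)-C\lambda^2\mu^{3/4}.
\end{align}
We have $\bar Y=\sqrt PG+\bar Z-R$. Removing $R$ changes $\bar Y^2$ by at most $C\lambda^2|G|\chi^7$, and $\bar Y^4$ by at most $C\lambda|G|\chi^6$. Thus
\begin{align}
\E[\bar Y^2]&=v-d+O(\lambda^2\mu^{7/8}),\\
\E[\bar Y^4]&=3P^2+6P(1-d)+(1-d)^2+2+\kappa+O(\lambda\mu^{3/4}).
\end{align}
It follows that $\E[\bar Y^4]-3v\E[\bar Y^2]=\kappa+O(d+\lambda\mu^{7/8})$, and
\begin{align}
\Gamma\ge d+2A\lambda|\kappa|-C\lambda d-C\lambda^2\mu^{7/8}.
\end{align}
For small $\lambda_0$ we have $C\lambda d\le d/8$. By Young's inequality and~\eqref{eq:d}, $C\lambda^2\mu^{7/8}\le d/8+C'\lambda^2$.
\end{proof}

\subsection{The Angle Bound}
Put $\sigma_0^2:=4+2P$, so that $\sigma_0\sqrt P=2v\sqrt{\sV(P)}$. Define
\begin{align}
a(t):=\frac{nP}v-\frac{\sigma_0\sqrt{nP}}{v^2}\,t .
\end{align}

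\begin{lemma}\label{le:angle}
Let $0<P\le P_*$, $\ell\ge1$ and $\lambda=\sqrt{\ell/n}\le\lambda_0$. Let $S$ be uniform on the sphere of radius $\sqrt{nP}$ in $\R^n$. Let $Z$ be independent of $S$, with i.i.d.\ entries from any law in $\cP$. Then $\Theta:=\angle(S,f(S+Z))$ satisfies
\begin{align}
\Pr\{n(\cos\Theta)_+^2<a(t)-C\ell\}\le Q(t),\qquad |t|\le\sqrt\ell .
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: an additive lower bound.} Let $\|g\|^2=n$, $F=\sqrt Pg+N$ and $\beta=\sqrt P/v$. Expanding gives
\begin{align}
2\beta\langle g,F\rangle-\beta^2\|F\|^2=\frac{nP}v+\frac{\sqrt P}{v^2}\sum_i\big(2g_iN_i-\sqrt P(N_i^2-1)\big).\label{eq:lin}
\end{align}
The maximum of the left side over all $\beta\ge0$ is $n(\cos\angle(g,F))_+^2$. Write $S=\sqrt P\hat G$ with $\hat G=\sqrt nG/\|G\|$ and $G\sim\cN(0,I_n)$. Then
\begin{align}
n(\cos\Theta)_+^2\ge\frac{nP}v+\frac{\sqrt P}{v^2}\sum_i\psi(\hat G_i,Z_i),\label{eq:step1}
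\end{align}
where $\psi=\psi_0+r$ and
\begin{align}
\psi_0(g,z):=2g\bar z-\sqrt P(\bar z^2-1),\qquad r(g,z):=2g\Delta-\sqrt P\Delta(2\bar z+\Delta).
\end{align}
Equivalently, $\psi=2vgf-\sqrt Pf^2-\sqrt P(2+P)g^2+\sqrt P$, with $f$ evaluated at $\sqrt Pg+z$. Gaussian integration by parts therefore gives $\E[\psi]=\sqrt P\,\Gamma$.

\emph{Step 2: from the sphere to independent coordinates.} Let $h=\hat G-G$, so that $\|h\|=|\|G\|-\sqrt n|$. By~\eqref{eq:Delta}, $|\partial_gr|\le C\chi\omega(\chi)$. For $x,y\ge0$ we have $(x+y)\omega(x+y)\le16(x\omega(x)+y)$. Hence, with $\chi_i=\chi(G_i,Z_i)$,
\begin{align}
|r(\hat G_i,Z_i)-r(G_i,Z_i)|\le C|h_i|\chi_i\omega(\chi_i)+Ch_i^2\le\eta\sqrt P\chi_i^2\omega(\chi_i)^2+\frac{C}{\sqrt P}h_i^2 .\label{eq:rshift}
\end{align}
Here $\eta>0$ is an absolute constant chosen so that $\eta\E[\chi^8]\le\mu/12$.

The sum of the $\psi_0$ terms changes by $2\langle h,\bar Z\rangle$, and $|\langle h,\bar Z\rangle|=\|h\|\,|\langle G,\bar Z\rangle|/\|G\|$. Let $\mathcal E$ be the event that $\|G\|^2<n/4$ or $\|\bar Z\|^2>4n$. Since $\bar Z_i^2\le\lambda^{-2/3}$ and $\E[\bar Z_i^2]\le1$, the Chernoff bound gives
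\begin{align}
\Pr\{\mathcal E\}\le e^{-cn}+e^{-2n\lambda^{2/3}}\le e^{-4\ell}/n .\label{eq:exc}
\end{align}
The last step uses $n\ge\ell\lambda_0^{-2}$ and $n\lambda^{2/3}\ge\max\{\ell\lambda_0^{-4/3},n^{2/3}\}$.

For the halves $I_j$, put $H_j=\|G_{I_j}\|-\sqrt{|I_j|}$ and $T_j=\langle G_{I_j},\bar Z_{I_j}\rangle/\|\bar Z_{I_j}\|$, with $0/0=0$. Both are sub-Gaussian with absolute constants. We have $\|h\|^2\le H_1^2+H_2^2$. Outside $\mathcal E$ we also have $|\langle G,\bar Z\rangle|/\|G\|\le4(|T_1|+|T_2|)$. Together with~\eqref{eq:rshift}, this shows that outside $\mathcal E$,
\begin{align}
\sum_i\psi(\hat G_i,Z_i)\ge\sum_i\Xi(G_i,Z_i)-D_1-D_2,\label{eq:step2}
\end{align}
where $\Xi:=\psi-\eta\sqrt P\chi^2\omega(\chi)^2$ and $D_j:=C(H_j^2+T_j^2)/\sqrt P$.

\emph{Step 3: moments of $\Xi$.} Lemma~\ref{le:gain}, the choice of $\eta$ and~\eqref{eq:d} give
\begin{align}
\E[\Xi]\ge\sqrt P\big(\tfrac12d+2A\lambda|\kappa|-C\lambda^2\big).\label{eq:mean}
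\end{align}
Put $\nu:=1+P\mu$ and $\Lambda:=(1+|g|)\chi+\sqrt P\chi^2$. Then $1\le\Lambda\le C\chi^2$, $\E[\Lambda]\le C$ and $|\Xi|+|\psi_0|\le C\Lambda$. By~\eqref{eq:Delta} and $\omega(\chi)^2\le\lambda^{4/3}\chi^4$,
\begin{align}
|\Xi-\psi_0|\le C\lambda(1+|g|)\chi^2\Lambda+C\sqrt P\lambda^{4/3}\chi^6 .
\end{align}
The difference $\Var(\Xi)-\Var(\psi_0)$ is the covariance of $\Xi-\psi_0$ and $\Xi+\psi_0$. Its absolute value is thus at most
\begin{align}
C\E[\Lambda|\Xi-\psi_0|]\le C\lambda(\mu^{1/2}+P\mu^{3/4})+C\sqrt P\lambda^{4/3}\mu .
\end{align}
Since $\Var(\psi_0)=\sigma_0^2-4d+P\kappa$, we obtain
\begin{align}
|\Var(\Xi)-\sigma_0^2|\le4d+P|\kappa|+C\lambda\nu^{3/4}/\sqrt P+C\sqrt P\lambda^{4/3}\mu .\label{eq:var}
\end{align}
Next, $\lambda\Lambda\le C\lambda g^2+C\lambda^{1/3}$. For small $\lambda_0$ this gives $e^{2\lambda|\Xi-\E\Xi|}\le2e^{g^2/4}$, and so
\begin{align}
\E\big[|\Xi-\E\Xi|^3e^{2\lambda|\Xi-\E\Xi|}\big]\le C(\mu^{3/8}+P^{3/2}\mu^{3/4})\le C\nu^{3/4}/\sqrt P .
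\end{align}
Thus all hypotheses of Lemma~\ref{le:cramer} hold with $\rho=C\nu^{3/4}/\sqrt P$.

\emph{Step 4: the gains exceed the losses.} Combine Lemma~\ref{le:cramer} with~\eqref{eq:exc}, \eqref{eq:step2}, \eqref{eq:mean} and~\eqref{eq:var}. With probability at least $1-Q(t)$,
\begin{align}
\sqrt P\sum_i\psi(\hat G_i,Z_i)+\sigma_0\sqrt{nP}\,t
&\ge nP\lambda|\kappa|\big(2A-c_0\sqrt P\big)+nd\Big(\frac P2-4c_0\lambda\sqrt P\Big)\nonumber\\
&\quad-C\ell\nu^{3/4}-C\ell\lambda^{1/3}P\mu .
\end{align}
The first term is nonnegative by the choice of $A$. Since $4c_0\lambda\sqrt P\le P/4+16c_0^2\lambda^2$, inequality~\eqref{eq:d} shows that the second term is at least $\ell P\mu/12-C\ell$. Each of the last two terms is at most $\ell P\mu/24+C\ell$ in absolute value, by Young's inequality and the smallness of $\lambda_0$. The right side is therefore at least $-C\ell$, and~\eqref{eq:step1} completes the proof.
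\end{proof}

We use Lemma~\ref{le:angle} through quantile coupling. Define $T\sim\cN(0,1)$ by letting $Q(T)$ be the value of the distribution function of $\cos\Theta$ at $\cos\Theta$, randomized at atoms. Then, almost surely,
\begin{align}
n(\cos\Theta)_+^2\ge a\big(\max\{T,-\sqrt\ell\}\big)-C\ell\qquad\text{on }\{T<\sqrt\ell\}.\label{eq:couple}
\end{align}
We also need a bound in the other direction for Gaussian noise. Let $\Sigma_{\rG}:=\sum_i(2N_i-\sqrt P(N_i^2-1))$ with $N\sim\cN(0,I_n)$. Lemma~\ref{le:cramer}, applied to $-\Sigma_{\rG}$ with $D_j=0$, gives
\begin{align}
\Pr\{\Sigma_{\rG}>\sigma_0\sqrt n\,t+C\ell\}\le Q(t),\qquad |t|\le\sqrt\ell .\label{eq:gauss}
\end{align}

\section{Proof of the Network Results (Theorems~\ref{th:single} and~\ref{th:joint})}\label{sec:net}
All transmit antennas multiply their codewords by one shared orthogonal matrix $U$, drawn from the Haar measure. This preserves the power constraints. A receive antenna then observes $Us+Z$, where $s$ is its noiseless signal under the original code. From this observation it builds a short list that does at least as well as one Gaussian output $s+N$, up to a small error.

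\subsection{Lemmas}
The first lemma shows that it suffices for the list to come close to a Gaussian output.

\begin{lemma}\label{le:snap}
Let $r>0$, $\ell\ge1$ and $\eta=\min\{1,r/\sqrt n\}$. Let $\tilde Y_j\sim\cN(s_j,I_n)$, $j\in[J]$, be independent. Let $\cY_j\subset\R^n$ be finite random lists such that, with probability at least $1-\delta$, each $\tilde Y_j$ is within distance $r$ of $\cY_j$. Form $\cY_j^+$ by replacing each $y\in\cY_j$ with $\lceil e^{11(r\sqrt n+r^2+\ell)}\rceil$ independent samples from $\cN(y,\eta I_n)$. Then for every Borel set $\cA$,
\begin{align}
\Pr\{(\cY_1^+\times\dots\times\cY_J^+)\cap\cA\ne\emptyset\}\ge\Pr\{(\tilde Y_1,\dots,\tilde Y_J)\in\cA\}-\delta-2Je^{-\ell}.
\end{align}
\end{lemma}
\begin{proof}
Let $N_j=\tilde Y_j-s_j$ and $\nu_j=\cN(s_j+\sqrt{1-\eta}N_j,\eta I_n)$. The average of $\nu_1\times\dots\times\nu_J$ is the law of $(\tilde Y_j)$. Except with probability $\delta+Je^{-\ell}$, for every $j$ we have $\|N_j\|\le\sqrt n+\sqrt{2\ell}$ and some $y_j\in\cY_j$ within distance $r$ of $\tilde Y_j$. Condition on such an outcome.

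The means of $\nu_j$ and $\nu_j':=\cN(y_j,\eta I_n)$ differ by at most $r+\eta\|N_j\|$, and
\begin{align}
(r+\eta\|N_j\|)^2/\eta\le E:=8(r\sqrt n+r^2+\ell).
\end{align}
By the Cauchy--Schwarz inequality, $\nu_j(\mathcal B)^2\le e^E\nu_j'(\mathcal B)$ for every Borel set $\mathcal B$. If $\nu_j(\mathcal B)\ge e^{-\ell}$, the samples around $y_j$ therefore miss $\mathcal B$ with probability at most $\exp(-e^\ell)\le e^{-\ell}$. So in all cases $\cY_j^+$ meets $\mathcal B$ with probability at least $\nu_j(\mathcal B)-e^{-\ell}$.

Now replace the lists $\cY_j^+$, one at a time, by single independent samples from $\nu_j$. At step $j$, condition on the other factors and let $\mathcal B$ be the set of points that complete an element of $\cA$. Each step raises the probability of meeting $\cA$ by at most $e^{-\ell}$.
\end{proof}

\begin{lemma}[One antenna]\label{le:list}
For $n\ge1$ and $\delta\in(0,1/2]$, there is a randomized map from $(U,Us+Z)$ to a list $\cY^+$ of at most $(n/\delta)^C$ points with the following property. For every $s$ with $\|s\|^2\le nP_*$, every law in $\cP$ and every Borel set $\cA$,
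\begin{align}
\Pr\{\cY^+\cap\cA\neq\emptyset\}\ge\Pr\{s+N\in\cA\}-\delta,\qquad N\sim\cN(0,I_n).
\end{align}
The map depends on neither $s$ nor the noise law.
\end{lemma}
\begin{proof}
Put $\ell=2\log(10n/\delta)$ and $\lambda=\sqrt{\ell/n}$, and let $\lambda_1\le\lambda_0$ be a small constant. If $\lambda>\lambda_1$, then $\|s+N\|\le C\sqrt\ell$ except with probability $e^{-\ell}$. Lemma~\ref{le:snap} with $\cY=\{0\}$ and $r=C\sqrt\ell$ then proves the claim. Assume $\lambda\le\lambda_1$. One extra sample from $\cN(0,I_n)$ handles $s=0$, so assume also that $P:=\|s\|^2/n>0$.

\emph{Step 1: the list.} For each sign, let $F=U^{\rT}f_\pm(Us+Z)$. Draw $\lceil e^{C\ell}\rceil$ independent uniform unit vectors $u_i$ orthogonal to $F$. Let $\cY$ consist of all points
\begin{align}
n^{-1/2}\big(pF/\|F\|+qu_i\big),\qquad p,q\in\mathbb Z,\quad |p|,|q|\le Cn .
\end{align}
In the analysis we keep the sign used in Lemma~\ref{le:angle}. Then $\angle(s,F)$ is the angle $\Theta$ of that lemma with $S=Us$. Let $\mathcal O_s$ be the group of orthogonal maps that fix $s$. The law of $F$ is $\mathcal O_s$-invariant, because $UO^{\rT}$ is Haar distributed and $UO^{\rT}s=Us$ for $O\in\mathcal O_s$.

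\emph{Step 2: coupling the angles.} Let $R_{\rG}=\|s+N\|$ and $\Theta_{\rG}=\angle(s,s+N)$. To find their joint law we may take $s=\sqrt P\mathbf 1$. Completing the square in~\eqref{eq:lin} gives
\begin{align}
n\cos^2\Theta_{\rG}=\frac{nP}v+\frac{\sqrt P}{v^2}\Sigma_{\rG}+\frac1{R_{\rG}^2}\Big(\sum_i\big[(1-2\beta\sqrt P)N_i-\beta(N_i^2-1)\big]\Big)^2 .
\end{align}
By Bernstein's inequality, except with probability $e^{-\ell}$ we have $n/4\le R_{\rG}^2\le Cn$ and the last term is at most $C\ell$.

Take $T$ from~\eqref{eq:couple}, let $\Sigma_{\rG}$ equal its own $Q(T)$-quantile, and draw $(R_{\rG},\Theta_{\rG})$ from its conditional law given $\Sigma_{\rG}$. By~\eqref{eq:gauss}, $\Sigma_{\rG}\le-\sigma_0\sqrt nT+C\ell$ when $|T|<\sqrt\ell$. Hence, except with probability $2e^{-\ell/2}$,
\begin{align}
\cos^2\Theta_{\rG}\le\cos^2\Theta+C\ell/n,\qquad \cos^2\Theta_{\rG}\le1-c,\qquad R_{\rG}\le C\sqrt n .\label{eq:dom}
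\end{align}

\emph{Step 3: a Gaussian output near the list.} The projection of $s/\|s\|$ on the plane spanned by $F$ and $u_i$ has squared length $\cos^2\Theta+\zeta_i^2\sin^2\Theta$. Given $F$, the $\zeta_i$ are independent coordinates of uniform unit vectors in $\R^{n-1}$. Their density is of order $\sqrt n(1-\zeta^2)^{(n-4)/2}$, so $\Pr\{\zeta_i^2\ge y\}\ge e^{-C(1+ny)}$ for $0\le y\le1/4$.

Call a plane good if this squared length is at least $\cos^2\Theta_{\rG}$. If $\cos^2\Theta\ge\cos^2\Theta_{\rG}$, every plane is good. Otherwise~\eqref{eq:dom} gives $\sin^2\Theta\ge c$, and $\zeta_i^2\ge C\ell/n$ suffices. Choose the constant in Step 1 large enough. Then, given~\eqref{eq:dom}, a good plane exists except with probability $e^{-\ell}$.

A good plane contains a vector of norm $R_{\rG}$ at angle $\Theta_{\rG}$ from $s$. Let $\tilde Y$ be uniform among such vectors in the first good plane. If no plane is good, let $\tilde Y$ be uniform among all such vectors in $\R^n$. The construction commutes with $\mathcal O_s$, so the law of $\tilde Y$ is $\mathcal O_s$-invariant. Such a law is determined by the joint law of the norm and the angle. Hence $\tilde Y\sim\cN(s,I_n)$ exactly.

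Except with probability $3e^{-\ell/2}$, this vector is within distance $n^{-1/2}$ of $\cY$. Lemma~\ref{le:snap} with $J=1$ and $r=n^{-1/2}$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{th:single} (Single-Antenna Receivers)}
Condition on the shared randomness of the given code. The terminals additionally share $U$ and maps $\pi_b:[M_b']\to[M_b]$ whose values are independent and uniform. The transmitters encode the indices $\pi_b(W_b)$ with the given code and apply $U$.

Receiver $j$ forms the list of Lemma~\ref{le:list} with $\delta/2$ in place of $\delta$. It runs the given decoder on every point of the list, which yields a set of candidate indices for each demanded message $b$. It outputs the unique $w$ for which $\pi_b(w)$ is a candidate, and declares an error if there is no unique one.

The indices $\pi_b(W_b)$ are independent and uniform. Condition on them, and let $\cA$ be the set of outputs on which the given decoder is correct. Lemma~\ref{le:list} and averaging show that all true indices are candidates with probability at least $1-\eps_j-\delta/2$. The values $\pi_b(w)$ for $w\ne W_b$ are independent of the list. The probability that one of them is a candidate is thus at most
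\begin{align}
(2n/\delta)^{C}\sum_{b\in[B]}\frac{M_b'-1}{M_b}.\label{eq:hash}
\end{align}
This is at most $\delta/2$ when the constant in the theorem is large enough. \hfill$\square$

\subsection{Proof of Corollary~\ref{co:mac} (MAC and RAC)}
By~\cite[Theorem 3]{yke}, a MAC code with Gaussian error at most $\eps$ exists when~\eqref{eq:mac} holds with $\frac12\log n+O(1)$ in place of $-C\log n$. Enlarge each $M_k$ by a suitable fixed power of $n$, apply that result, and then apply Theorem~\ref{th:single} with $\delta=1/n$. This proves (i).

For (ii), constants may depend on all the fixed parameters. By~\cite[Theorem 4]{yke}, for large $\bar M$ there is a RAC code with $\bar M$ messages and Gaussian errors at most $\eps_k$ whose decoding times satisfy~\eqref{eq:rac} with $\bar M$ in place of $M$. Take $\bar M=\lceil M(\log M)^{C_1}\rceil$ with $C_1$ large. Since $\sC(kP)/k$ is strictly decreasing, all blocks between consecutive decoding times have length of order $\log M$. The received power in each block is therefore bounded. Rotate the blocks by independent Haar matrices, which preserves every prefix energy. Let all users apply one random map $\pi:[M]\to[\bar M]$ with independent uniform values.

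Prepend $m$ symbols in which each active user sends $\sqrt Pb_i$, where the $b_i$ are shared independent uniform signs. The variables $b_iY_i$ are i.i.d.\ with mean $k\sqrt P$ and variance at most one. Average them in groups of constant size and take the median. By the Chebyshev and Hoeffding inequalities, this identifies $k$ except with probability $e^{-cm}$. Take $m=\lceil C\log n_K\rceil$.

The receiver stops at the decoding time for the estimated $k$. It applies Lemma~\ref{le:list} to each block with $\delta=n_K^{-2}$, runs the $k$-user decoder on the product of the lists, and outputs all $w$ for which $\pi(w)$ appears. The true messages are distinct except with probability $K^2/M$, and in that case their indices are i.i.d.\ uniform. Given the codewords, the lists are independent. Replacing them one at a time by Gaussian outputs shows that all true indices appear with probability at least $1-\eps_k-K\delta$. As in~\eqref{eq:hash}, a false message appears with probability at most $n_K^{C}M/\bar M\le\delta$. The total error is at most $\eps_k+O(n_K^{-2})$. The prefix and the change from $\bar M$ to $M$ are absorbed by the remainder in~\eqref{eq:rac}. \hfill$\square$

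\subsection{Proof of Theorem~\ref{th:joint} (General One-Hop Networks)}
The antennas share $U$, so their lists are dependent and must be analyzed jointly. Constants may now depend on $J$. Take $\lambda=n^{-3/8}$, so that $|\tau|\le n^{1/8}$, $\lambda^2=o(n^{-1/2})$ and $\sqrt n\lambda\to\infty$. Antenna $j$ draws an independent $V_j\sim\cN(0,I_n)$ and forms the list
\begin{align}
\cY_j=\big\{U^{\rT}\big(p_1f_\pm(Y_j)+p_2\mathbf 1+p_3V_j\big):\ p_1,p_2,p_3\in n^{-2}\mathbb Z\cap[-2,2]\big\}.
\end{align}
Consider any sequence of signals with $\|s_j\|^2=nP_j\le nP_*$ and any sequence of noise laws. We claim that there are couplings with independent $\tilde Y_j\sim\cN(s_j,I_n)$ such that
\begin{align}
\max_j\operatorname{dist}(\tilde Y_j,\cY_j)\to0\quad\text{in probability}.\label{eq:claim}
\end{align}
It suffices to prove this along a further subsequence of any subsequence. Rounding the coefficients moves a point by $o_P(1)$, so we may use real coefficients.

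\emph{Step 1: the effective noise.} Let $\mathbf E$ be an $n\times J$ matrix with orthonormal columns such that $s_j=\sqrt n\mathbf Eq_j$ for some $q_j\in\R^J$. We may write $\sqrt nU\mathbf E=\mathbf G(\mathbf G^{\rT}\mathbf G/n)^{-1/2}$, where $\mathbf G$ is standard Gaussian and $U$ is conditionally uniform subject to this relation. Then $Us_j=\mathbf Gq_j+\mathbf Ge_j$ with $\|e_j\|=O_P(n^{-1/2})$.

Consider one row $G$ of $\mathbf G$ and the noise symbols at the same time. Let $f_j$ be the limiter chosen for the $j$-th law, with parameter $\kappa_j$. Put $S_j=\langle G,q_j\rangle$, $\chi_j=1+\|G\|+|\bar Z_j|$, and
\begin{align}
\alpha_j:=\E[f_j'(S_j+Z_j)],\qquad N_j:=\frac{f_j(S_j+Z_j)-\E[f_j(S_j+Z_j)]}{\alpha_j}-S_j,\qquad \gamma_j:=1-\E[N_j^2].
\end{align}
Inside norms and inner products, $N_j$ denotes the vector of the $n$ i.i.d.\ copies. Since $\omega(x)\le\lambda^{2/3}x^2$, inequality~\eqref{eq:fder} gives $\alpha_j=1+O(\lambda^{2/3})$. Since $\omega(x)\le\lambda^{1/3}x$, inequality~\eqref{eq:Delta} then gives
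\begin{align}
|N_j-(\bar Z_j-\E\bar Z_j)|\le C\lambda^{1/3}(1+\|G\|)^2(1+|\bar Z_j|).\label{eq:close}
\end{align}

By Gaussian integration by parts, $N_j$ is uncorrelated with $G$. With $v=1+P_j$, we have $\E[f_j^2]=v(2\alpha_j-1)-\Gamma\le v\alpha_j^2-\Gamma$ and $\E[N_j^2]\le\E[f_j^2]/\alpha_j^2-P_j$. So Lemma~\ref{le:gain} yields
\begin{align}
\gamma_j\ge\Gamma/\alpha_j^2\ge c\lambda|\kappa_j|-C\lambda^2 .\label{eq:slack}
\end{align}
Let $\varphi_j(S_j)=\E[N_j\mid S_j]$. Both $\varphi_j(S_j)$ and $\varphi_j'(S_j)$ have mean zero, and $|\varphi_j''(x)|\le C\lambda(1+x^2)$ by~\eqref{eq:fder}. Two applications of the Gaussian Poincar\'e inequality give $\E[\varphi_j(S_j)^2]\le C\lambda^2$. Since the noises are independent, $\E[N_jN_{j'}]=O(\lambda^2)$ for $j\ne j'$.

The actual signal is $Us_j$ rather than $\mathbf Gq_j$. With probability tending to one, these differ by at most one in every coordinate. By~\eqref{eq:fder}, substituting $Us_j$ changes the vector $N_j$ by a vector of squared norm at most
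\begin{align}
C\|e_j\|^2\sum_{i\in[n]}\|G_i\|^2\big(\omega(\chi_{j,i})+|1-\alpha_j|\big)^2=o_P(1).
\end{align}
Hence, for any $c_j\in[0,2]$, possibly random, the point $s_j+U^{\rT}(N_j+c_jV_j)$ is within $o_P(1)$ of $\cY_j$.

\emph{Step 2: matching the inner products.} Pass to a subsequence on which each $j$ is of one of two types. For type (a), $\sqrt n\gamma_j$ is bounded. For type (b), $\sqrt n\gamma_j\to\infty$. This is possible by~\eqref{eq:slack}. For type (a), \eqref{eq:slack} gives $\kappa_j\to0$. Also $\Var(\bar Z_j)\to1$ by~\eqref{eq:close}, and hence $\E\bar Z_j\to0$.

First take $c_j=\sqrt{(\gamma_j)_+}$ and $N_j'=N_j+c_jV_j$. Consider the single-letter products
\begin{align}
G_lN_j'\ \ (\text{all }l,j),\qquad N_j'N_{j'}'\ \ (j<j'),\qquad (N_j')^2-1\ \ (j\text{ of type (a)}),\label{eq:prod}
\end{align}
where $G_l$ is the $l$-th entry of the row $G$. By Step 1, their means are $o(n^{-1/2})$. By~\eqref{eq:close}, each changes by $o(1)$ in $L^2$ when $N_j'$ is replaced by $\bar Z_j-\E\bar Z_j+c_jV_j$. The latter variables are centered, have variance $1+o(1)$, and are independent of each other and of $G$. After this replacement the products are uncorrelated, and their variances tend to $1$, $1$ and $2$, respectively. Their fourth moments are $O(\sqrt n)$, since $|\bar Z_j|\le n^{1/8}$. By Lyapunov's theorem, the sums of~\eqref{eq:prod} over time, divided by $\sqrt n$, converge jointly to independent centered Gaussians with these variances.

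For type (b), \eqref{eq:close} and~\eqref{eq:slack} give $\E[N_j^4]\le C(1+|\kappa_j|)\le C(1+\gamma_j/\lambda)$. Chebyshev's inequality then gives $\|N_j\|^2=n-n\gamma_j(1+o_P(1))$. Also $\langle N_j,V_j\rangle=O_P(\sqrt n)$ and $\|V_j\|^2=n(1+o_P(1))$. Let $T_j$ be new independent standard Gaussians. With probability tending to one, we can reset $c_j=\sqrt{\gamma_j}(1+o_P(1))$ so that
\begin{align}
\|N_j+c_jV_j\|^2=n+\sqrt{2n}\,T_j .
\end{align}
This changes the other inner products by $o_P(\sqrt n)$.

\emph{Step 3: the coupling.} Let $\mathbf N$ have columns $U^{\rT}(N_j+c_jV_j)$. Put $\mathbf B=\mathbf E^{\rT}\mathbf N$ and $\mathbf R=(\mathbf N^{\rT}\mathbf N-\mathbf B^{\rT}\mathbf B)^{1/2}$. The law of $\mathbf N$ is invariant under the orthogonal maps that fix $\mathbf E$. Therefore
\begin{align}
\mathbf N=\mathbf E\mathbf B+\mathbf O\mathbf R,
\end{align}
where $\mathbf O$ is a uniform orthonormal $J$-frame orthogonal to $\mathbf E$, independent of $(\mathbf B,\mathbf R)$. A standard Gaussian matrix $\mathbf N^*$ has the same representation with some $(\mathbf B^*,\mathbf R^*)$. By Step 2, $(\mathbf B,\mathbf R-\sqrt nI)$ and $(\mathbf B^*,\mathbf R^*-\sqrt nI)$ have the same limit law. Couple these pairs so that their difference tends to zero in probability, and use the same $\mathbf O$. Then $\|\mathbf N-\mathbf N^*\|\to0$ in probability, which proves~\eqref{eq:claim}.

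\emph{Step 4: the code.} Since~\eqref{eq:claim} holds for all sequences, it holds uniformly. That is, for some $r_n\to0$ and all signals and laws, there is a coupling in which all distances are at most $r_n$ except with probability $r_n$. Lemma~\ref{le:snap} with $r=r_n$ and $\ell=\log n$ gives lists of size $e^{o(\sqrt n)}$.

Use the construction of Theorem~\ref{th:single}, with each receiver decoding every point of the product of its lists. For a set $\cJ$, let $\cA$ be the set of outputs on which all the given decoders in $\cJ$ are correct. The probability of missing a true index is at most the Gaussian error plus $r_n+2J/n$. As in~\eqref{eq:hash}, a reduction of the message sets by a factor $e^{o(\sqrt n)}$ makes the probability of a false candidate at most $1/n$. This proves the first assertion and $\mathcal L_{\rG}\subseteq\mathcal L$. The reverse inclusion holds because $\cN(0,1)\in\cP$. \hfill$\square$

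\section{Proof of the Point-to-Point Results (Theorems~\ref{th:p2p} and~\ref{th:sharp})}\label{sec:p2p}
\subsection{Preliminaries}
Write $\sC=\sC(P)$, $\sV=\sV(P)$ and $t=Q^{-1}(\eps)$. For a noise density $p$ and any output density $q$, let $\imath_x=\log(p^n(Z)/q(x+Z))$. Every code with $M$ messages and error at most $\eps$ under $p$ satisfies
\begin{align}
\inf_x\Pr\{\imath_x\le\gamma\}\le\eps+e^\gamma/M,\qquad\gamma\in\R,\label{eq:meta}
\end{align}
where $x$ ranges over the allowed codewords (cf.~\cite{ppv}). Indeed, the event that decoding is correct and $\imath_x\le\gamma$ has probability at most $e^\gamma/M$. By appending one symbol, we may assume in a converse that all codewords have power exactly $P$. In both converses below, the change from $n$ to $n+1$ is absorbed by the stated remainder.

\subsection{Proof of Theorem~\ref{th:p2p}}
The left inequality in~\eqref{eq:gap} holds because $\cN(0,1)\in\cP$. Put $\ell=4(|t|+1)^2$, which is at most $C\log\frac1{\eps(1-\eps)}$. Let $\lambda=\sqrt{\ell/n}$, and let $\lambda_1\le\lambda_0$ be small in terms of $P$.

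Suppose that $\lambda>\lambda_1$. For $\|x\|^2\le nP$, the density of $\cN(x,I_n)$ is at most $2^{n/2}e^{nP/2}$ times that of $\cN(0,2I_n)$. Hence $(1-\eps)M^*_{\rG}\le e^{Cn}\le e^{C'\ell}$, and~\eqref{eq:gap} follows from $M^*\ge1$.

Suppose now that $\lambda\le\lambda_1$. It suffices to show that both logarithmic code sizes are within $C\ell$ of $n\sC-\sqrt{n\sV}t+\frac12\log n$.

\emph{Achievability.} Draw the codewords independently and uniformly on the power sphere. Decode to the codeword $x$ that maximizes $\max_\pm\cos\angle(x,f_\pm(Y))$. Let $\Omega(y)$ be the fraction of the sphere whose cosine with a fixed vector is at least $y$. By the union bound, the error is at most $\E[\min\{1,2M\Omega(\cos\Theta)\}]$. For $0<y\le1$,
\begin{align}
\Omega(y)\le\sqrt n\int_y^1(1-u^2)^{\frac{n-3}2}\,\mathrm du\le\frac{2}{y\sqrt n}(1-y^2)^{\frac{n-1}2}.
\end{align}
If $ny^2=a(u)-C\ell$ with $|u|\le\sqrt\ell$, then $y\ge c$ and $1-y^2=v^{-1}(1+2u\sqrt{\sV/n}+Cv\ell/n)$. Thus
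\begin{align}
\Omega(y)\le n^{-1/2}\exp\big(-n\sC+\sqrt{n\sV}u+C_1\ell\big)
\end{align}
for a constant $C_1$. Let $t'=t+6/\sqrt{n\sV}$ and $M=\lfloor\frac12\sqrt n\exp(n\sC-\sqrt{n\sV}t'-C_1\ell)\rfloor$. By~\eqref{eq:couple}, for every law in $\cP$ the error is at most
\begin{align}
Q(t')+\int_{-\infty}^{t'}e^{\sqrt{n\sV}(u-t')}\phi(u)\,\mathrm du+e^{-\sqrt{n\sV}(t'+\sqrt\ell)}.
\end{align}
Since $\phi(u)\le\phi(t')e^{|t'|(t'-u)}$ for $u\le t'$, the integral is at most $2\phi(t')/\sqrt{n\sV}$. Since $t'+\sqrt\ell\ge\sqrt\ell/2$ and $\lambda_1$ is small, the last term is at most $\phi(t')/\sqrt{n\sV}$. Finally, $\phi\ge\phi(t')/2$ on $[t,t']$, so $Q(t)-Q(t')\ge3\phi(t')/\sqrt{n\sV}$. The worst-case error is therefore at most $Q(t)=\eps$.

\emph{Converse.} For Gaussian noise and $q=\cN(0,vI_n)$, the variable $\imath_x$ has the law of $n\sC+\frac{\sqrt P}{2v}\Sigma_{\rG}$. By~\eqref{eq:gauss}, the choice $\gamma=n\sC-\sqrt{n\sV}t+C\ell$ gives
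\begin{align}
\Pr\{\imath_x\le\gamma\}\ge Q(t-n^{-1/2})\ge\eps+n^{-1/2}\phi(|t|+1).
\end{align}
Then~\eqref{eq:meta} gives $\log M^*_{\rG}\le n\sC-\sqrt{n\sV}t+\frac12\log n+C\ell$. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:sharp}}
By~\cite[Theorem 4]{skew}, for fixed $\eps$ and a constant $C$ that depends only on $P$,
\begin{align}
\log M^*_{\rG}(n,\eps)\ge n\sC-\sqrt{n\sV}t+\frac12\log n+\mathsf St^2-C-o(1),\qquad \mathsf S:=\frac{6+6P+4P^2+P^3}{6v^2(2+P)}.\label{eq:skew}
\end{align}
We exhibit a noise law for which the coefficient of $t^2$ is smaller. Below, $t\ge\sqrt3$ is fixed. Implied constants may depend on $t$, and all estimates are uniform over $\|x\|^2=nP$.

\emph{Step 1: the noise law.} Let $H(z)=z^4-6z^2+3$ and
\begin{align}
\alpha_0=\frac P{2v},\quad b_1=\frac{t\alpha_0^2}{2\sqrt{\sV}},\quad b_2=\frac{tP}{v^3\sqrt{\sV}},\quad \vartheta=\frac{b_1}{\sqrt n},\quad \beta=\frac1v+\frac{b_2}{\sqrt n},\quad \alpha=\frac{1-\beta}2 .
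\end{align}
Since $H\ge-6$, for large $n$ the function $p=(1+\vartheta H)\phi$ is a density, and its second moment is one. Take $q=\cN(0,I_n/\beta)$; adjusting the output variance in this way is a known device~\cite{vv}. Then
\begin{align}
\imath_x&=\frac n2(\beta v-1-\log\beta)+\Sigma=n\sC+\frac{b_2^2v^2}4+o(1)+\Sigma,\label{eq:ix}\\
\Sigma&:=\sum_{j\in[n]}\big[\log(1+\vartheta H(Z_j))-\alpha(Z_j^2-1)+\beta x_jZ_j\big].
\end{align}

\emph{Step 2: characteristic functions.} Fix any $u_0>0$ and let $|u|\le u_0$. Constants in this step may depend on $t$ and $u_0$. With $N\sim\cN(0,1)$, the $j$-th summand has characteristic function
\begin{align}
\varphi_j(u)=\E\big[(1+\vartheta H(N))^{1+\ri u}e^{\ri u(-\alpha(N^2-1)+\beta x_jN)}\big].
\end{align}
Expand $(1+y)^{1+\ri u}$ to second order. For $y\ge-1/2$, the remainder is $O(|u||y|^3)$. Put $w=(1+2\ri u\alpha)^{-1}$ and $m_j=\ri u\beta x_jw$. Completing the square gives $\varphi_j=\tilde\varphi_j+O(|u|n^{-3/2})$, where
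\begin{align}
\tilde\varphi_j=w^{1/2}e^{\ri u\alpha-u^2\beta^2x_j^2w/2}\Big[1+(1+\ri u)\vartheta A_j+\tfrac12\ri u(1+\ri u)\vartheta^2B_j\Big].
\end{align}
Here $A_j$ and $B_j$ are the Gaussian expectations of $H$ and $H^2$, evaluated formally at mean $m_j$ and variance $w$:
\begin{align}
A_j=3(w-1)^2+6(w-1)m_j^2+m_j^4,\qquad B_j=24+O(|u|+|m_j|^2+|m_j|^8).
\end{align}
The factor before the bracket has modulus $(1+4u^2\alpha^2)^{-1/4}e^{-|m_j|^2/2}$. The bracket has modulus at most $1+C\vartheta(u^2+|m_j|^2+|m_j|^8)+C/n$. For large $n$, both $|\tilde\varphi_j|$ and $|\varphi_j|$ are therefore at most $e^{-cu^2+C/n}$. Put $u=s/\sqrt n$. By telescoping, for $|s|\le u_0\sqrt n$,
\begin{align}
\Big|\prod_j\varphi_j\Big|\le Ce^{-cs^2},\qquad \Big|\prod_j\varphi_j-\prod_j\tilde\varphi_j\Big|\le\frac{C|s|}ne^{-cs^2}.
\end{align}
For $|s|\le\log n$, use $\sum_j|m_j|^2\le Cs^2$ and $2\alpha^2+\beta^2P=\sV+b_2P/(v\sqrt n)+O(1/n)$. Taylor expansion gives
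\begin{align}
\prod_j\tilde\varphi_j=e^{-\sV s^2/2}\Big[1+\frac1{\sqrt n}\sum_{l=1}^4k_l(\ri s)^l+O(|s|n^{-3/4})\Big],
\end{align}
where
\begin{align}
k_1=12b_1^2,\qquad k_2=12b_1\alpha_0^2+\frac{b_2P}{2v},\qquad k_3=-\frac{P^2(P+3)}{6v^3},\qquad k_4=\frac{b_1\sum_jx_j^4}{n^2v^4}\in[0,b_1].
\end{align}

\emph{Step 3: the bound.} Apply Esseen's smoothing inequality~\cite[Chapter XVI.3]{feller} with cutoff $u_0\sqrt n$. Since $u_0$ is arbitrary, for fixed $z$ we obtain
\begin{align}
\Pr\{\Sigma\le-\sqrt{n\sV}t+z\}=\eps+\frac{\phi(t)}{\sqrt{n\sV}}\Big[z-z_0+\frac{k_4(t^3-3t)}{\sV^{3/2}}+o(1)\Big],
\end{align}
where $z_0=k_1-k_2t/\sqrt{\sV}+k_3(t^2-1)/\sV$. The $k_4$ term is nonnegative because $t\ge\sqrt3$. Take $z=z_0+1$ and use~\eqref{eq:meta} and~\eqref{eq:ix}:
\begin{align}
\log M\le n\sC-\sqrt{n\sV}t+\frac12\log(2\pi n\sV)+\frac{t^2}2+\frac{b_2^2v^2}4+z_0+1+o(1).
\end{align}
Substituting $b_1$ and $b_2$, the coefficient of $t^2$ on the right is
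\begin{align}
\frac12-\frac{P(P+3)}{3v(P+2)}-\frac P{2v^2(P+2)}-\frac{3\alpha_0^4}{\sV}=\mathsf S-\frac{3P^3}{8v^2(P+2)}.
\end{align}
The remaining constant depends only on $P$. Comparison with~\eqref{eq:skew} completes the proof. \hfill$\square$

\section{Conclusion}\label{sec:end}
In one-hop networks with shared randomness and i.i.d.\ noise that is independent across antennas, a bound on the noise power suffices to attain the Gaussian second-order region. For the P2P channel it also suffices for the third-order term, and the remaining loss is of order $\log(1/\eps)$ for small $\eps$.

Several questions remain open. First, our codes use shared randomness, and we do not know whether deterministic codes achieve the same remainders uniformly over $\cP$. Second, the lists are resolved by decoding, so the method does not cover relays that forward without decoding. Third, we have not determined the exact coefficient of $Q^{-1}(\eps)^2$ in the P2P loss, or whether the loss of order $\log n$ in Theorem~\ref{th:single} is necessary in some network.

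\appendix[Proof of Lemma~\ref{le:cramer}]
Assume $m=0$ and put $\Sigma=\sum_i\Xi_i$. Let $\eta_0>0$ be a small absolute constant.

\emph{Case 1: $\rho\lambda\ge\eta_0$ or $|\sigma^2-\sigma_0^2|\ge1$.} Taylor's formula gives $\E[e^{-\lambda\Xi_1}]\le\exp(\lambda^2\sigma^2/2+\rho\lambda^3)$. By Markov's inequality,
\begin{align}
\Pr\{\Sigma<-n\lambda(5+\sigma^2/2)-\rho\ell\}\le e^{-5\ell},\qquad \Pr\{D_j>5\rho\ell\}\le2e^{-5\ell}.
\end{align}
We have $Q(t)\ge Q(\sqrt\ell)\ge e^{-2\ell}\ge5e^{-5\ell}+e^{-4\ell}$. In the present case,
\begin{align}
\sqrt n|t|\le n\lambda\le n\lambda|\sigma^2-\sigma_0^2|+\rho\ell/\eta_0 .
\end{align}
So the claim holds for large $c_0$.

\emph{Case 2: $\rho\lambda<\eta_0$ and $|\sigma^2-\sigma_0^2|<1$.} Here $\sigma^2\ge3$. Let $\mathcal K(s)=\log\E[e^{s\Xi_1}]$, which is nonnegative. For $|s|\le2\lambda$, the law tilted by $e^{s\Xi_1}$ has third absolute central moment at most $8\rho$. In particular $|\mathcal K'''(s)|\le8\rho$.

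For $0\le u\le3\sqrt\ell$, there is therefore an $s\in[0,2\lambda]$ with $n\mathcal K'(s)=\sigma\sqrt nu$. Put $\tilde u=s\sqrt{n\mathcal K''(s)}$. Taylor's formula gives
\begin{align}
\tilde u=u+O(\rho u^2/\sqrt n),\qquad n\big(s\mathcal K'(s)-\mathcal K(s)\big)=\tilde u^2/2+O(\rho u^3/\sqrt n).
\end{align}
A change of measure and the Berry--Esseen theorem under the tilted law give
\begin{align}
\Pr\{\Sigma>\sigma\sqrt nu\}=e^{-n(s\mathcal K'(s)-\mathcal K(s))}\big[e^{\tilde u^2/2}Q(\tilde u)+O(\rho/\sqrt n)\big].
\end{align}
On $[0,\infty)$, the ratio $\phi(u)/Q(u)=-(\log Q)'(u)$ lies between two positive multiples of $1+u$. Since $\rho(1+u)/\sqrt n\le4\eta_0$, the error in the bracket is at most half of its main term. The same argument applies to $-\Sigma$, so
\begin{align}
\Big|\log\frac{\Pr\{\pm\Sigma>\sigma\sqrt nu\}}{Q(u)}\Big|\le\frac{C\rho(1+u)^3}{\sqrt n}\le\frac{16C\rho\ell(1+u)}{\sqrt n}.\label{eq:cr}
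\end{align}

Let $h=C_1\rho\ell/\sqrt n$ with a large absolute constant $C_1$. Choose $\eta_0\le1/C_1$, so that $h\le\sqrt\ell$. Then
\begin{align}
\Pr\{\Sigma<-\sigma\sqrt n(t'+2h)\}\le Q(t'),\qquad |t'|\le2\sqrt\ell .\label{eq:quant}
\end{align}
For $t'\ge0$, this follows from~\eqref{eq:cr} for $-\Sigma$ at $u=t'+h$. For $-h\le t'<0$, it follows from~\eqref{eq:cr} for $-\Sigma$ at $u=h$, since $Q(0)\le Q(t')$. For $t'<-h$, use~\eqref{eq:cr} for $\Sigma$ at $u=|t'|-h$ and take complements.

Now let $t'=t+\rho/\sqrt n$ and $y=-\sigma\sqrt n(t'+2h)$. Suppose that $\Sigma\ge y$ and $\Sigma-D_1-D_2<y-2C_2\rho\ell$. Then, for some integer $l\ge0$ and some $j$,
\begin{align}
\Sigma\in[y+2\rho l,\ y+2\rho(l+1))\qquad\text{and}\qquad D_j>\rho(C_2\ell+l).
\end{align}
Condition on the half $I_j$, which determines $D_j$. By the Berry--Esseen theorem on the other half, the first event has conditional probability at most $C\rho/\sqrt n$. Summing over $l$ and $j$ and using~\eqref{eq:quant},
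\begin{align}
\Pr\{\Sigma-D_1-D_2<y-2C_2\rho\ell\}\le Q(t')+C\rho e^{-C_2\ell}/\sqrt n .
\end{align}
Since $Q(t)-Q(t')\ge\rho e^{-2\ell}/\sqrt{2\pi n}$, the right side is at most $Q(t)-e^{-4\ell}/n$ for large $C_2$. Finally, $y\ge-\sigma_0\sqrt nt-n\lambda|\sigma^2-\sigma_0^2|-C\rho\ell$. This proves the lemma. \hfill$\square$

\end{document}
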